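# Trading Observations for Replications in the Bolasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bolasso keeps the variables that the Lasso selects on each of $m$ resampled versions of a dataset. We ask how many observations this can save, and how many replications the saving costs. For Gaussian designs with $p$ variables, of which $k$ are relevant, a single Lasso needs $n_1=2k\log p$ observations, while noiseless basis pursuit needs $n_0=2k\log(p/k)$. When $k$ is a power of $p$ and $n$ lies between these thresholds, we show that the best way of resampling the observations requires
$$\log m\sim\frac{(\sqrt{n_1}-\sqrt n)^2}{n-n_0}\,\log\frac pk .$$
The lower bound holds for every scheme chosen independently of the irrelevant variables, and it is attained by subsamples of size just above $n_0$. We also find the exact exponents for bootstrapping pairs, which is optimal when $n_0/(1-e^{-1})<n\leqslant 2n_0$, and for bootstrapping residuals, which works down to $n_0$ but is never optimal. If the penalty is perturbed instead of the observations, any fixed $m>(n_1-n_0)/(n-n_0)$ is enough.

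## 1 Introduction

The Lasso [20] is widely used to select variables, although it finds the correct ones only under a restrictive condition on the design [22, 23]. The Bolasso of Bach [1, 2] avoids this condition by resampling: the Lasso is computed on $m$ replications of the data, and a variable is retained if it is selected every time. In [2], consistency is proved in low dimension for the bootstrap of pairs, the bootstrap of residuals and sample splitting. In high dimension, it is proved for a two-step variant, with a sample size at least of the order of the sixth power of the number of relevant variables. For the one-step procedure, [2] reports simulations in which residuals do well and pairs lose relevant variables.

For an i.i.d. Gaussian design, the condition needed by the Lasso amounts to a sample size. With $k$ relevant variables out of $p$, Wainwright [22] showed that the threshold for recovering the signed support is $n_1=2k\log p$. Without noise, $\ell^1$-minimization already succeeds at the Donoho–Tanner threshold $n_0=2k\log(p/k)$ [6]. This suggests a question that does not seem to have been considered: *can replications replace the missing $n_1-n$ observations, and at what exchange rate?*

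In this paper, we compute this rate. In Section 2, we prove a lower bound on $m$ that applies at once to splitting, subsampling, bootstrapping pairs, reweighting and adding noise. It shows that saving any fixed fraction of the observations costs a power of $p$ in replications. In Section 3, we show that subsampling attains the bound, and we determine the exact powers for both bootstraps of [2]. In Section 4, we turn to the alternative mentioned in [2], due to Meinshausen and Bühlmann [13], of randomizing the weights of the $\ell^1$-norm. There, a bounded number of replications suffices.

Procedures that use the magnitudes of estimated coefficients are known to work under weaker conditions than the Lasso [14, 18]; our subject is what can be achieved by intersecting supports. The closest work is that of Obuchi and Kabashima [15] and Takahashi [17], who compute selection frequencies of the resampled Lasso by the replica method when $n$, $p$ and $k$ are proportional. Bootstrap variance estimates with proportional $n$ and $p$ are studied in [4, 8], and upper bounds on false selections are given in [13, 16]. These works do not determine how many replications exact recovery requires, which depends on events of polynomially small resampling probability.

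**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $P_F$ for the Euclidean projection on a closed convex set $F$. The *columns* of $X\in\mathbb R^{n\times p}$ are $x_1,\dots,x_p$, its entries are $x_{ij}$, and $X_J$ collects the columns indexed by $J$. The smallest magnitude of a nonzero entry of $w$ is ${\rm m}(w)$. Probabilities given the data are denoted by $\mathbb P^*$.

**Intersection of Lasso supports.** The Lasso is the problem
$$\min_{w\in\mathbb R^p}\ \frac1{2n}\|y-Xw\|^2+\mu\|w\|_1. \tag{1.1}$$
Given solutions $\hat w^1,\dots,\hat w^m$ of perturbed versions of (1.1), we denote by $\hat J^\cap$ the intersection of their supports. The generating vector $\mathbf w$ has support $\mathbf J$, of size $k$, and signs $\mathbf s={\rm sign}(\mathbf w_{\mathbf J})$. Replication $r$ is *sign-correct* if ${\rm sign}(\hat w^r_{\mathbf J})=\mathbf s$. The procedure *succeeds* if all replications are sign-correct and $\hat J^\cap=\mathbf J$. For $m=1$, this is the criterion of [22].

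## 2 A Lower Bound for Resampling Schemes

We let $p$ tend to infinity under the following assumptions:

**(A1)** *Gaussian ensemble*: $X$ has independent standard normal entries, and $y=X\mathbf w+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2{\rm I})$ is independent of $X$ and $\sigma\geqslant0$.

**(A2)** *Too few observations for the Lasso*: $n_0/n_1\to\beta\in(0,1)$ and $n/n_1\to\nu\in(0,1)$.

Thus $k=p^{1-\beta+o(1)}$. When $\nu>\beta$, our results are expressed through
$$B=(\nu/\beta-1)^{1/2},\qquad b=\min\{1,B\}.$$

We consider replications of the general form
$$\hat w^r\in\arg\min_w\ \tfrac12\|y_r-A_rXw\|^2+\lambda_r\|w\|_1, \tag{2.1}$$
where $A_r$ is any matrix with $n$ columns, $y_r$ is any vector and $\lambda_r>0$. The scheme is *oblivious* if $X_{\mathbf J}$ and the triples $(A_r,y_r,\lambda_r)_{r\leqslant m}$ are jointly independent of $X_{\mathbf J^c}$. The triples may depend on each other, on $y$, and even on $\mathbf w$ and $X_{\mathbf J}$. Resampling observations corresponds to a matrix $A_r$ that selects rows, with $y_r=A_ry$. We have (see proof in Appendix C):

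**Proposition 2.1.** *Assume (A1-2).*

*(a) If $\nu<\beta$, then with probability tending to one, no problem of the form (2.1) has a sign-correct solution.*

*(b) If $\nu>\beta$, let*
$$\gamma_*=\frac{(1-\sqrt\nu)^2}{B^2}.$$
*For every $\eta>0$ and every oblivious scheme with $m\leqslant p^{\gamma_*-\eta}$, with probability tending to one, some irrelevant variable is selected by all sign-correct replications. In particular, the probability of success tends to zero.*

Part (a) is a form of the Donoho–Tanner threshold; the new statement is (b). It assumes nothing about the noise level, the size of the coefficients or the regularization. The quantity $\gamma_*\log p$ is equivalent to the expression in the abstract.

The mechanism is as follows. Every sign-correct replication has a dual vector $u$ with $X_{\mathbf J}^\top u=\mathbf s$. All such vectors share the component $u_0=X_{\mathbf J}(X_{\mathbf J}^\top X_{\mathbf J})^{-1}\mathbf s$, the certificate of Fuchs [9]. Some irrelevant variable has $x_j^\top u_0$ close to $\nu^{-1/2}>1$, and it is dropped only if $u-u_0$ happens to cancel the excess. Stronger perturbations help only up to a point, because the constraints of the other irrelevant variables force $\|u-u_0\|\leqslant(B+o(1))\|u_0\|$.

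Note that splitting the data into disjoint pieces saves nothing. A piece with fewer than $k$ observations is almost surely not sign-correct, since $X_{\mathbf J}^\top u=\mathbf s$ has no solution supported on it. Success therefore requires $m\leqslant n/k=O(\log p)$, which Proposition 2.1 rules out.

## 3 Exact Number of Replications

We now work in the regime called high regularization in [2]:

**(A3)** *High regularization*: $\sigma(n^{-1}\log p)^{1/2}=o(\mu)$ and $\mu(\log p)^{1/2}=o({\rm m}(\mathbf w))$.

Such a $\mu>0$ exists when ${\rm m}(\mathbf w)$ is of larger order than $\sigma n^{-1/2}\log p$. Replications are drawn independently given the data. We say that a scheme has *replication exponent* $\gamma$ if, for all fixed $\eta,C>0$, with probability tending to one:

- it succeeds when $p^{\gamma+\eta}\leqslant m\leqslant p^C$;
- $\hat J^\cap$ contains an irrelevant variable when $m\leqslant p^{\gamma-\eta}$.

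### 3.1 Subsampling

Each replication keeps each term of the loss in (1.1) independently with probability $f$ (see proof in Appendix D).

**Proposition 3.1.** *Assume (A1-3) and $\beta/\nu<f<1$. Subsampling has replication exponent $(1-\sqrt\nu)^2f/(1-f)$.*

As $f$ decreases to $\beta/\nu$, this exponent decreases to $\gamma_*$. Proposition 2.1 is thus sharp, and the best subsamples are the smallest ones on which basis pursuit works.

### 3.2 Bootstrapping pairs

Each replication consists of $n$ observations drawn with replacement (see proofs in Appendices C and D).

**Proposition 3.2.** *Assume (A1-3). If $(1-e^{-1})\nu>\beta$, bootstrapping pairs has replication exponent*
$$\gamma_{\rm pairs}=\frac{(1-\sqrt\nu)^2}{b^2}.$$
*If $(1-e^{-1})\nu<\beta$, the probability that a given replication is sign-correct tends to zero, for any choice of $\mu$.*

Note that $\gamma_{\rm pairs}=\gamma_*$ on the whole interval $\beta/(1-e^{-1})<\nu\leqslant2\beta$, although the bootstrap has no subsample size to tune. An observation drawn $W$ times acts with an effective weight proportional to $W/(1+\chi W)$, and on this interval the Lasso itself sets $\chi$ so that the perturbation is as large as Section 2 allows. Weights of this form appear in the replica computations of [15, 17].

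### 3.3 Bootstrapping residuals

Let $\hat w$ solve (1.1). As in [2], each replication keeps $X$ and $\mu$, and its response is $X\hat w$ plus $n$ draws with replacement from the centered entries of $y-X\hat w$. This scheme is not oblivious and needs a separate analysis (see proof in Appendix E).

**Proposition 3.3.** *Assume (A1-3) and $\nu>\beta$. Bootstrapping residuals has replication exponent*
$$\gamma_{\rm res}=(1-\sqrt\nu)^2\Big(1+\frac1b\Big)^2.$$

Residuals thus work with fewer observations than pairs, since no row is lost. When both work, however, $\gamma_{\rm res}=(1+b)^2\gamma_{\rm pairs}$, because a variable wrongly selected by $\hat w$ enters the new responses as signal. For $\nu\geqslant2\beta$, residuals need the *fourth power* of the number of replications needed by pairs.

Propositions 3.2 and 3.3 give in particular the high-dimensional consistency of the one-step Bolasso for the Gaussian ensemble. The high-dimensional experiment of [2] has $p=128$, $k=8$ and $n=64$, so that $(1-e^{-1})n\approx40$, $n_0\approx44$ and $n_1\approx78$. It falls in the region where residuals work and pairs do not, as was observed, although at this size the agreement is only suggestive.

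## 4 Perturbing the Penalty

Give each variable an independent uniform label in $\{1,\dots,m\}$. Replication $r$ uses all the data and multiplies the penalty of the variables labelled $r$ by
$$\bar\omega=\Big(\frac{\log p}{\log(p/n)}\Big)^{1/2}.$$
This is a stratified version of the randomized Lasso of [13] (see proof in Appendix F).

**Proposition 4.1.** *Assume (A1-3) and $\nu>\beta$. For every fixed integer $m>(1-\beta)/(\nu-\beta)$, this scheme succeeds with probability tending to one.*

Equivalently, $m$ replications bring the sufficient sample size down to $n_0+(n_1-n_0)/m$. By Proposition 2.1, no oblivious scheme with $p^{o(1)}$ replications improves on $n_1$ at first order. For example, let $k=p^{0.9}$ and $n=0.18\,n_1$. Pairs are then optimal among oblivious schemes and need about $p^{0.41}$ replications, residuals need about $p^{1.49}$, and twelve reweighted Lassos suffice.

## 5 Conclusion

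We have determined the exchange rate between observations and replications for the intersection of Lasso supports. Its exponent vanishes at Wainwright's threshold and diverges at the Donoho–Tanner threshold, and the polynomial cost disappears when the penalty is perturbed.

Several questions remain. Our proofs use the rotational invariance of the design. The exponents of Section 3 are established only under (A3), which asks for coefficients larger than usual by a factor slightly above $(\log p)^{1/2}$. The two-step procedure of [2] is not oblivious and is not covered. Finally, we do not know whether the number of replications in Proposition 4.1 is the smallest possible.

## A Probability results

Set $L=2\log p$, so that $k/n\sim1/(\nu L)$ and $n=p^{1-\beta+o(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $p^{-C}$ for every $C$ and all large $p$. For random $Z$, we write:

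- $Z=o(a)$ if $|Z|\leqslant\eta a$ w.o.p. for every $\eta>0$;
- $Z=O(a)$ if for every $C$ there is $K$ with $\mathbb P(|Z|>Ka)\leqslant p^{-C}$ for large $p$;
- $Z=\tilde O(a)$ if $Z=O(aL^C)$ for some $C$.

Then $O(1)o(1)=o(1)$. Such estimates hold simultaneously for polynomially many identically distributed variables, in particular for all $j\notin\mathbf J$ and all replications. For vectors, $u\approx v$ means $\|u-v\|=o(L^{-1/2})$. Objects that exist only w.o.p. are set to zero elsewhere.

We freely use three standard facts. The singular values of an $N\times d$ standard Gaussian matrix with $N\geqslant d$ are within $\sqrt d+L$ of $\sqrt N$ w.o.p. A 1-Lipschitz function of a standard Gaussian vector is within $L$ of its mean w.o.p. An average of $n$ i.i.d. variables, whose fixed law has all moments finite, equals its mean plus $o(1)$.

If $d$ is independent of $x_j$, then $x_j^\top d=O(L^{1/2}\|d\|)$. Hence
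$$u\approx v,\quad u-v\text{ independent of }x_j\quad\Longrightarrow\quad x_j^\top u=x_j^\top v+o(1). \tag{A.1}$$
If the law of $\zeta$ is rotation-invariant in a subspace of dimension $N$, then, uniformly over fixed $x$,
$$x^\top\zeta=O\big((L/N)^{1/2}\|x\|\,\|\zeta\|\big). \tag{A.2}$$

We use Gordon's min-max theorem [11] in the following form. Let $G$ be an $N\times d$ standard Gaussian matrix, and let $\mathcal C\subset\mathbb R^d$ be compact and convex, with support function $h_{\mathcal C}$. For independent standard Gaussian vectors $g\in\mathbb R^d$ and $g'\in\mathbb R^N$, and any $c\in\mathbb R$,
$$\mathbb P\Big(\min_{\|a\|=1}\|Ga\|+h_{\mathcal C}(a)<c\Big)\leqslant2\,\mathbb P\big(\|g'\|-{\rm dist}(g,\mathcal C)\leqslant c\big). \tag{A.3}$$
This is [19, Theorem II.1(i)] on a product of spheres, combined with $h_{\mathcal C}(a)-g^\top a\geqslant-{\rm dist}(g,\mathcal C)$. We also use $\mathbb E(|g_1|-\tau)_+^2\leqslant e^{-\tau^2/2}$ for $\tau\geqslant0$.

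The first two lemmas say that the constraints of the irrelevant variables act like a ball of squared radius $1/(\beta L)$. In both, $G$ is an $n\times p'$ standard Gaussian matrix with $p/2\leqslant p'\leqslant p$. Estimates like the first go back to Gluskin [10], and the third lemma is a standard Gaussian width computation [3].

**Lemma A.1.** *We have $\sup\{\|u\|^2:\|G^\top u\|_\infty\leqslant1\}\leqslant(1+o(1))/(\beta L)$.*

*Proof.* Let $0<\beta'<\beta$ and $\tau=(\beta'L)^{1/2}$. For a fixed unit vector $u$,
$$\mathbb P(\|G^\top u\|_\infty\leqslant\tau)\leqslant\exp\big(-p'\,\mathbb P(|g_1|>\tau)\big)=\exp(-p^{1-\beta'+o(1)}).$$
The sphere has a $1/n$-net of size at most $(3n)^n=\exp(p^{1-\beta+o(1)})$, and all columns have norm at most $2\sqrt n$ w.o.p. Hence, w.o.p., $\|G^\top u\|_\infty\geqslant\tau-2/\sqrt n$ for all unit $u$. ∎

**Lemma A.2.** *Fix $\beta'>\beta$ and $c_0>0$. There is $c>0$ such that, uniformly over vectors $v$ with $\|v\|^2\leqslant1/(\beta'L)$ and subspaces $E$ of dimension at least $c_0n$, w.o.p. some $d\in E$ satisfies $\|d\|\leqslant p^{-c}$ and $\|G^\top(v+d)\|_\infty\leqslant1$.*

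*Proof.* Replace $E$ by $E\cap v^\perp$, and let $G_E$ be $P_EG$ written in an orthonormal basis of $E$. It is a standard Gaussian matrix independent of $G^\top v$. Put $\delta=p^{-c}$ and $\mathcal Q=[-1,1]^{p'}$. By comparison of support functions, $d$ exists as soon as
$$a^\top G^\top v\leqslant\|a\|_1+\delta\|G_Ea\|\quad\text{for all }a.$$
Apply (A.3) given $G^\top v$, with $\mathcal C=\delta^{-1}(\mathcal Q-G^\top v)$. The failure probability is at most
$$2\,\mathbb P\big(\delta\|g'\|\leqslant{\rm dist}(G^\top v+\delta g,\mathcal Q)\big).$$
The entries of $G^\top v+\delta g$ are i.i.d. centered normal, with variance at most $(1+o(1))/(\beta'L)$. The distance is therefore at most $p^{(1-\beta')/2+o(1)}+L$ w.o.p., while $\delta\|g'\|=p^{(1-\beta)/2-c+o(1)}$. Take $2c<\min\{\beta'-\beta,1-\beta\}$. ∎

**Lemma A.3.** *Fix $\beta<\beta''<\beta'$ and let $\tau=(\beta''L)^{1/2}$. Let $t\in\mathbb R^k$ with $\|t\|^2\geqslant k$, and let $S$ be a set of at least $\beta'L\|t\|^2$ rows. There is $c>0$ such that, uniformly in $t$ and $S$, w.o.p.,*
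$$\|(X\Delta)_S\|+\tau\big(t^\top\Delta_{\mathbf J}+\|\Delta_{\mathbf J^c}\|_1\big)\geqslant c\sqrt n\,\|\Delta\|\quad\text{for all }\Delta\in\mathbb R^p.$$

*Proof.* Apply (A.3) with $\mathcal C=\tau(\{t\}\times[-1,1]^{p-k})$. We have
$$\mathbb E\,{\rm dist}(g,\mathcal C)^2\leqslant k+\tau^2\|t\|^2+p^{1-\beta''}\leqslant(\beta''/\beta'+o(1))|S|.$$
Moreover, $\|g'\|=(1+o(1))|S|^{1/2}$, and $|S|$ is at least a constant times $n$. ∎

## B Optimization lemmas

With $\lambda=n\mu$, every Lasso problem of Sections 3 and 4 has the form
$$\min_w\ \tfrac12\|X\mathbf w+\lambda\xi-Xw\|_W^2+\lambda\sum_j\omega_j|w_j|. \tag{B.1}$$
Here $\|a\|_W^2=\sum_iW_ia_i^2$, the $W_i\geqslant0$ are integers, the $\omega_j\geqslant1$ are bounded, and $(W,\omega)$ is independent of the data. Except for resampled residuals, $\xi=\varepsilon/\lambda$. Almost surely, the solution is unique for every $\xi$, because the columns are in general position [21].

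Let $S=\{i:W_i>0\}$ and $t=\omega_{\mathbf J}\circ\mathbf s$. Following [2], we put $w=\mathbf w+\lambda\Delta$ and linearize the penalty on $\mathbf J$:
$$\min_\Delta\ \tfrac12\|\xi-X\Delta\|_W^2+t^\top\Delta_{\mathbf J}+\sum_{j\notin\mathbf J}\omega_j|\Delta_j|. \tag{B.2}$$
We study this problem through its dual, as in [7], and by leaving out one variable, as in [12]. Define
$$\mathcal A=\{u:u_{S^c}=0,\ X_{\mathbf J}^\top u=t\},\qquad F=\{u\in\mathcal A:|x_l^\top u|\leqslant\omega_l\text{ for all }l\notin\mathbf J\},$$
and let $F^j$ be $F$ without the constraint $l=j$. Let $\hat u$ and $u^j$ minimize
$$\Psi(u)=\tfrac12\|u\|_{1/W}^2-\xi^\top u,\qquad\|u\|_{1/W}^2=\sum_{i\in S}u_i^2/W_i,$$
over $F$ and $F^j$ respectively. When $W\equiv1$, they are the projections of $\xi$ on these sets.

**Lemma B.1.** *Let $\Delta$ solve (B.2) and let $j\notin\mathbf J$. Then $\hat u=W\circ(\xi-X\Delta)$. We have $\Delta_j=0$ if $|x_j^\top u^j|<\omega_j$, and $\Delta_j\neq0$ if $|x_j^\top u^j|>\omega_j$. Moreover, $x_j^\top\hat u$ is the point of $[-\omega_j,\omega_j]$ closest to $x_j^\top u^j$.*

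*Proof.* By the optimality conditions, $u=W\circ(\xi-X\Delta)$ lies in $F$ and satisfies $\Delta_lx_l^\top u=\omega_l|\Delta_l|$ for $l\notin\mathbf J$. For $u'\in\mathcal A$,
$$\nabla\Psi(u)^\top(u'-u)=\sum_{l\notin\mathbf J}\big(\omega_l|\Delta_l|-\Delta_lx_l^\top u'\big).$$
This is nonnegative on $F$, so $u=\hat u$. If $\Delta_j=0$, it is nonnegative on $F^j$, so $u^j=\hat u$ and $|x_j^\top u^j|\leqslant\omega_j$.

Conversely, $|x_j^\top u^j|\leqslant\omega_j$ implies $\hat u=u^j$, and strict inequality then forces $\Delta_j=0$. Finally, if $x_j^\top u^j>\omega_j>x_j^\top\hat u$, a small step from $\hat u$ towards $u^j$ stays in $F$ and decreases $\Psi$, which is impossible. The negative case is symmetric. ∎

**Lemma B.2.** *Assume (A1-3). Suppose that $|S|\geqslant\beta'L\|t\|^2$ w.o.p. for some $\beta'>\beta$, that $\|\xi\|_W=O(L^{-1/2})$, and that $\xi$ is unchanged when $X_{\mathbf J}$ is replaced by $X_{\mathbf J}U$, for any orthogonal $U$ with $Ut=t$. Then, w.o.p., (B.2) has a solution $\Delta$, and $\mathbf w+\lambda\Delta$ is sign-correct and solves (B.1).*

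*Proof.* Let $\Delta$ have objective value at most that of $0$, and put $a=\|\xi-X\Delta\|_W$. Lemma A.3 gives
$$c\sqrt n\,\|\Delta\|\leqslant\|\xi\|_W+a+\frac\tau2\big(\|\xi\|_W^2-a^2\big)\leqslant\|\xi\|_W+\frac1{2\tau}+\frac\tau2\|\xi\|_W^2=O(L^{-1/2}).$$
So minimizers exist w.o.p. The one of least norm, $\Delta$, satisfies $\|\Delta\|=O(\sqrt k/n)$.

Replacing $X_{\mathbf J}$ by $X_{\mathbf J}U$ preserves the law of the design and maps $\Delta_{\mathbf J}$ to $U^\top\Delta_{\mathbf J}$. The component of $\Delta_{\mathbf J}$ orthogonal to $t$ is thus rotation-invariant. By (A.2) and $\|t\|_\infty/\|t\|=O(k^{-1/2})$, we get $\lambda\|\Delta_{\mathbf J}\|_\infty=O(\mu L^{1/2})=o({\rm m}(\mathbf w))$. The signs on $\mathbf J$ are therefore $\mathbf s$, and the optimality conditions of (B.2) are those of (B.1). ∎

## C Proof of the lower bound

For a solution of (2.1), let $u_r=A_r^\top(y_r-A_rX\hat w^r)/\lambda_r$. Then $\|X^\top u_r\|_\infty\leqslant1$, so Lemma A.1 bounds $\|u_r\|^2$ by $(1+o(1))/(\beta L)$, simultaneously for all such problems.

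Let $P^\perp$ project on the orthogonal complement of the span of $X_{\mathbf J}$. If the replication is sign-correct, then $X_{\mathbf J}^\top u_r=\mathbf s$, so
$$u_r=u_0+P^\perp u_r,\qquad\|u_0\|^2=\mathbf s^\top(X_{\mathbf J}^\top X_{\mathbf J})^{-1}\mathbf s=\frac{1+o(1)}{\nu L}.$$
This is impossible if $\nu<\beta$, which proves Proposition 2.1(a).

For pairs, $u_r$ is supported on $(1-e^{-1}+o(1))n$ rows chosen independently of $X$. The same computation on these rows proves the last statement of Proposition 3.2.

Now let $\nu>\beta$ and fix a small $\delta>0$. W.o.p., all sign-correct replications satisfy
$$\|P^\perp u_r\|^2\leqslant\frac{B^2+\delta}{\nu L}. \tag{C.1}$$
Let $j^*$ maximize $x_j^\top u_0$ over $j\notin\mathbf J$. Given $X_{\mathbf J}$, these are $p-k$ independent $\mathcal N(0,\|u_0\|^2)$ variables. Hence $x_{j^*}^\top u_0\geqslant\nu^{-1/2}-\delta$ with probability tending to one.

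Define $u_r^j$ like $u_r$, but with variable $j$ removed from (2.1). It is well defined because Lasso fitted values are unique, and it does not involve $x_j$. Let $d_r^j=P^\perp u_r^j$ if this vector obeys the bound (C.1), and $d_r^j=0$ otherwise.

Work on the two events above. If a sign-correct replication omits $j^*$, then $u_r=u_r^{j^*}=u_0+d_r^{j^*}$, and $x_{j^*}^\top u_r\leqslant1$ gives
$$x_{j^*}^\top d_r^{j^*}\leqslant-(\nu^{-1/2}-1-\delta). \tag{C.2}$$
For fixed $j$, condition on the scheme, on the other columns and on $x_j-P^\perp x_j$. This determines $d_r^j$ and the event $\{j^*=j\}$. By obliviousness, $P^\perp x_j$ remains standard Gaussian on the range of $P^\perp$. Summing over $j$ and $r$, the probability that (C.2) holds for some $r$ is at most
$$m\exp\Big(-\frac{\nu L(\nu^{-1/2}-1-\delta)^2}{2(B^2+\delta)}\Big).$$
For $\delta$ small enough, this is at most $mp^{-\gamma_*+\eta/2}$, which tends to zero. ∎

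## D Proofs for subsampling and bootstrapping pairs

Let $z=X_{\mathbf J}\mathbf s/n$, and $\rho_j=x_j^\top z$ for $j\notin\mathbf J$. The entries of $z$ are i.i.d. $\mathcal N(0,k/n^2)$. Thus $\|z\|^2=(1+o(1))/(\nu L)$ and $\|z\|_\infty=\tilde O(n^{-1/2})$, and $\max_j|\rho_j|\to\nu^{-1/2}$ in probability.

### D.1 From an expansion to the exponent

**Lemma D.1.** *Consider a scheme with $\omega\equiv1$ for which the conclusion of Lemma B.2 holds. Suppose that, for $j\notin\mathbf J$,*
$$x_j^\top u^j=\phi(\rho_j)+Z_j+o(1),\qquad Z_j=\sum_ix_{ij}Y_i,$$
*where $\phi$ is odd, continuous and increasing, with $\phi(\nu^{-1/2})>1$. Suppose that, given the data, the $Y_i$ are independent and centered, with subexponential norms uniformly $\tilde O(n^{-1/2})$, and that $Z_j$ has variance $(V+o(1))/(\nu L)$ for some $V>0$. Then the replication exponent is*
$$\gamma=\nu\big(\phi(\nu^{-1/2})-1\big)^2/V.$$

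*Proof.* With probability tending to one, the data satisfy the moment assumptions uniformly in $j$, with deterministic error bounds, and $\max_{i,j}|x_{ij}|\leqslant L$. Fix such data. For fixed $\theta$, expand the log-moment generating function of each term of $\theta LZ_j$ to second order. Each remainder is $\tilde O(n^{-3/2})$, so
$$L^{-1}\log\mathbb E^*e^{\theta LZ_j}\to V\theta^2/(2\nu).$$
By the Gärtner–Ellis theorem [5, Theorem 2.3.6], $Z_j$ satisfies a large deviation principle with speed $L$ and rate $\nu x^2/(2V)$. For fixed $c>0$, this gives
$$\mathbb P^*(|a+Z_j|<c)=p^{-\nu(|a|-c)_+^2/V+o(1)}.$$
Since this holds along every sequence of indices $j$ and every convergent sequence $a$, it is uniform in $j$ and in bounded $a$.

Fix a small $\delta>0$. W.o.p., all replications are sign-correct and all errors in the expansion are smaller than $\delta$. By Lemma B.1, a replication omits $j$ if $|\phi(\rho_j)+Z_j|<1-\delta$, and selects $j$ if $|\phi(\rho_j)+Z_j|\geqslant1+\delta$.

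For $\delta$ small enough, the first event has $\mathbb P^*$-probability at least $p^{-\gamma-\eta/2}$ for every $j$. If $m\geqslant p^{\gamma+\eta}$, the probability that it never occurs for some $j$ is at most $p\exp(-p^{\eta/2})$.

For the index maximizing $|\rho_j|$, the second event fails with $\mathbb P^*$-probability at most $p^{-\gamma+\eta/2}$. If $m\leqslant p^{\gamma-\eta}$, this variable is therefore selected by all replications with probability tending to one. ∎

### D.2 Proof of Propositions 3.1 and 3.2

Here $W_i$ is the multiplicity of observation $i$. For subsampling, let $W'=W$. For pairs, let $W$ and $W'$ count the first $n$ and the first $N$ terms of one sequence of uniform draws, where $N$ is an independent Poisson variable of mean $n$, and set $f=1-e^{-1}$.

In both cases the $W_i'$ are i.i.d., either Bernoulli or Poisson, with $\mathbb P(W_1'>0)=f>\beta/\nu$. We have $\|W-W'\|_1=\tilde O(\sqrt n)$. Each multiplicity is at least $a\in\mathbb N$ with probability at most $1/a!$, so
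$$\max_i(W_i+W_i')=o(L). \tag{D.1}$$
We may therefore exchange $W$ and $W'$ in the empirical averages below. In particular, $|S|=(f+o(1))n$, and (A3) gives $\sum_i(1+W_i^2)\xi_i^2=o(1/L)$. So Lemma B.2 applies.

For $\chi\geqslant0$, define
$$d_\chi(a)=\frac a{1+\chi a},\qquad\psi_\chi=\frac{d_\chi}{\mathbb E\,d_\chi(W_1')},\qquad M(\chi)=\mathbb E\,\psi_\chi(W_1')^2.$$
The function $M$ is continuous and tends to $1/f<\nu/\beta$ at infinity. Its value $M(0)$ is $1/f$ for subsampling and $2$ for pairs.

**Step 1: the problem without inequality constraints.** Fix $\chi$, and let $v^\chi$ minimize $\Psi(u)+\frac\chi2\|u\|^2$ over $\mathcal A$. With $D={\rm diag}(d_\chi(W_i))$, it is the point of $\mathcal A$ in $D\xi+{\rm range}(DX_{\mathbf J})$. Put
$$\theta=\frac k{nz^\top Dz}=\frac{1+o(1)}{\mathbb E\,d_\chi(W_1')},\qquad\tilde v=D\xi+\theta Dz,\qquad h=X_{\mathbf J}^\top\tilde v-\mathbf s.$$
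The component of $X_{\mathbf J}^\top\theta Dz$ along $\mathbf s$ is exactly $\mathbf s$. Moreover, $X_{\mathbf J}P_{\mathbf s^\perp}$ is independent of $\theta Dz$, and $X_{\mathbf J}$ is independent of $D\xi$. Hence $\|h\|^2=O(k/L)$.

Now $v^\chi=\tilde v-DX_{\mathbf J}(X_{\mathbf J}^\top DX_{\mathbf J})^{-1}h$, and the smallest eigenvalue of $X_{\mathbf J}^\top DX_{\mathbf J}$ is at least a constant times $n$ w.o.p. Therefore
$$\|v^\chi-\tilde v\|^2\leqslant\max_iW_i\cdot h^\top(X_{\mathbf J}^\top DX_{\mathbf J})^{-1}h=\max_iW_i\cdot O(L^{-2}). \tag{D.2}$$
With (D.1), this yields
$$v^\chi\approx\psi_\chi(W')\circ z,\qquad\|v^\chi\|^2=\frac{M(\chi)+o(1)}{\nu L}. \tag{D.3}$$
The vector $v^\chi$ is independent of $X_{\mathbf J^c}$. Whenever $M(\chi)<\nu/\beta$, Lemma A.2, with $E$ the direction of $\mathcal A$, thus provides w.o.p. a point $\hat v^\chi\in F$ within $p^{-c}$ of $v^\chi$.

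**Step 2: the constrained problem.** From now on, let $\chi=\inf\{\chi'\geqslant0:M(\chi')<\nu/\beta\}$ and $v=v^\chi$. Then $M(\chi)=\min\{M(0),\nu/\beta\}$. We claim that $u^j\approx v$.

Suppose first that $M(0)<\nu/\beta$, so that $\chi=0$. On $\mathcal A$, we have $\Psi(u)=\Psi(v)+\frac12\|u-v\|_{1/W}^2$. Comparison with $\hat v^0$ gives
$$\|u^j-v\|_{1/W}\leqslant\|\hat u-v\|_{1/W}\leqslant p^{-c}, \tag{D.4}$$
and the claim follows from (D.1).

Otherwise $M(\chi)=\nu/\beta$. Lemma A.1, applied without column $j$, gives $\|u^j\|^2\leqslant\|v\|^2+o(1/L)$. For any fixed $\chi'$ with $M(\chi')<\nu/\beta$, the optimality of $v$ and then of $u^j$ give
$$\tfrac12\|u^j-v\|_{1/W}^2\leqslant\Psi(u^j)-\Psi(v)+\tfrac\chi2\big(\|u^j\|^2-\|v\|^2\big)\leqslant\Psi(\hat v^{\chi'})-\Psi(v)+o(1/L).$$
The last difference is at most $\|\hat v^{\chi'}-v\|\,(\|\hat v^{\chi'}\|+\|v\|+\|\xi\|)$. By (D.3),
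$$\nu L\|\hat v^{\chi'}-v\|^2=\mathbb E\big(\psi_{\chi'}(W_1')-\psi_\chi(W_1')\big)^2+o(1).$$
Since $\chi'$ can be taken arbitrarily close to $\chi$, we obtain $\|u^j-v\|_{1/W}=o(L^{-1/2})$.

We also have $\|\psi_\chi(W')\circ z\|_W=O(L^{-1/2})$, so the Cauchy–Schwarz inequality and (D.3) give $(u^j-v)^\top v=o(1/L)$. The claim follows from
$$\|u^j-v\|^2=\|u^j\|^2-\|v\|^2-2(u^j-v)^\top v.$$

**Step 3: the exponent.** The vector $u^j-\psi_\chi(W')\circ z$ is independent of $x_j$. By (A.1),
$$x_j^\top u^j=\rho_j+\sum_ix_{ij}\big(\psi_\chi(W_i')-1\big)z_i+o(1). \tag{D.5}$$
Since $\sum_ix_{ij}^2z_i^2=(1+o(1))/(\nu L)$, Lemma D.1 applies with $\phi(\rho)=\rho$ and $V=M(\chi)-1$. This is $(1-f)/f$ for subsampling and $b^2$ for pairs. ∎

## E Proof for bootstrapping residuals

The difficulty is that the resampled response depends on $x_j$. Write ${\rm soft}(\rho)={\rm sign}(\rho)(|\rho|-1)_+$ and $\xi=\varepsilon/\lambda\approx0$. Both Lasso problems have $W\equiv1$, and so they share the sets $\mathcal A$, $F$ and $F^j$.

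**Step 1: the first Lasso.** Let $v=P_{\mathcal A}\xi$ and $u=P_F\xi$. The derivations of (D.2), (D.4) and (D.5) remain valid for $f=1$. With Lemmas B.1 and B.2, they show that $y-X\hat w=\lambda u$ w.o.p. and that, for $l\notin\mathbf J$,
$$\|u-v\|\leqslant p^{-c},\qquad\|v-\xi-\theta z\|=O(1/L),\qquad x_l^\top u=\rho_l-{\rm soft}(\rho_l)+o(1), \tag{E.1}$$
where $\theta=1+o(1)$. In particular $u\approx v\approx z$. Projecting $v$ on the span of $X_{\mathbf J}$ gives $u_0\approx z$.

**Step 2: the resampled response.** Let $\pi(1),\dots,\pi(n)$ be the resampled indices, and define $(\Pi a)_i=a_{\pi(i)}-\frac1n\sum_la_l$. The replication is problem (B.1) with input
$$\xi^*=\xi-u+\Pi u.$$
The bounds on multiplicities in Appendix D.2 give $\|\Pi\|^2=o(L)$ and $\Pi\xi\approx0$. Hoeffding's inequality, given $z$, yields
$$z^\top\Pi z=\tilde O(n^{-1/2}),\qquad\|\Pi z\|^2=\frac{1+o(1)}{\nu L}.$$
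By (E.1), $\Pi u\approx\Pi v\approx\Pi z$, and thus $\xi^*\approx\Pi z-z$. The rotations in Lemma B.2 leave $F$, and hence $\xi^*$, unchanged. That lemma therefore applies to the replication.

Fix $j\notin\mathbf J$. Given the data, $x_j^\top\Pi(u-v)$ is a sum of independent centered terms of size $\tilde O(p^{-c})$, with total variance $O(p^{-2c})$. It is $o(1)$ by Bernstein's inequality. Applying (A.1) to $\xi$ and to $\Pi(v-z)$, we get
$$x_j^\top\xi^*={\rm soft}(\rho_j)-\rho_j+x_j^\top\Pi z+o(1). \tag{E.2}$$

**Step 3: the variables that affect the first Lasso.** Fix $\delta\in(0,1)$ with $\nu(1-\delta)^2>\beta$, and let $T=\{l\notin\mathbf J:|\rho_l|>1-\delta\}$. A binomial tail bound, given $z$, shows that $|T|\leqslant k$ w.o.p.

By (E.1), the constraints outside $T$ are slack at $u$. So $u=P_{F_T}\xi$ w.o.p., where $F_T$ is $\mathcal A$ with only the constraints in $T$. From now on we take this as the definition of $u$.

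Let $H$ be the span of the columns indexed by $\mathbf J\cup(T\setminus\{j\})$. It contains $z$, is independent of $x_j$, and has dimension at most $2k=o(n)$ w.o.p. Given $z$, $\pi$ and all the $\rho_l$, the space $H\cap z^\perp$ is a uniformly random subspace of $z^\perp$. Together with the bound on $z^\top\Pi z$, this gives
$$P_H\Pi z\approx0. \tag{E.3}$$

**Step 4: approximation in norm.** The vector to be studied is $u^j=P_{F^j}\xi^*$. Let $q=P^\perp\Pi z$, with $P^\perp$ as in Appendix C, and write $P_{F^j}(u_0+q)=u_0+q'$. By (E.3), $q\approx\Pi z$. Since $P_{\mathcal A}\xi^*\approx u_0+q$ and $F^j\subset\mathcal A$, we have $u^j\approx u_0+q'$.

Set $R=(\nu L)^{-1/2}$. Both $\|u_0\|$ and $\|q\|$ equal $(1+o(1))R$, and Lemma A.1 gives $\|q'\|\leqslant(B+o(1))R$. For each fixed $0<b'<b$, Lemma A.2 places $u_0+b'q$, which is independent of $X_{\mathbf J^c}$, within $p^{-c'}$ of $F$ for some $c'>0$. Hence $\|q'-q\|\leqslant(1-b+o(1))R$. Since either $b=1$ or $b=B$,
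$$\|q'-bq\|^2=(1-b)\|q'\|^2+b\|q'-q\|^2-b(1-b)\|q\|^2=o(R^2).$$
We conclude that
$$u^j\approx z+b\,\Pi z. \tag{E.4}$$
We cannot apply (A.1) directly, because $u^j$ depends on $x_j$. We treat its components in $H$ and in $H^\perp$ separately.

**Step 5: the component in $H$.** Let $u^\circ=P_{F_{T\setminus\{j\}}}\xi$. It is independent of $x_j$, has norm $O(L^{-1/2})$, and satisfies $\xi-u^\circ\in H$. With $x^\perp=x_j-P_Hx_j$, the point
$$u'=u^\circ-(x_j^\top u^\circ)\,x^\perp/\|x^\perp\|^2$$
belongs to $F_T$. The projection inequality then gives
$$\|u-u^\circ\|^2\leqslant\|u-\xi\|^2-\|u^\circ-\xi\|^2\leqslant\|u'-\xi\|^2-\|u^\circ-\xi\|^2=\|u'-u^\circ\|^2=O(1/n).$$
Thus $\xi^\circ=\xi-u^\circ+\Pi u^\circ$ satisfies $\|\xi^*-\xi^\circ\|=o((L/n)^{1/2})=o(k^{-1/2})$.

Projections are 1-Lipschitz and $\|P_Hx_j\|=O(\sqrt k)$. Replacing $\xi^*$ by $\xi^\circ$ therefore changes $x_j^\top P_H\xi^*$ and $x_j^\top P_HP_{F^j}\xi^*$ by $o(1)$. By (E.3) and (E.4), $P_H\xi^\circ\approx-z$ and $P_HP_{F^j}\xi^\circ\approx z$. These vectors do not involve $x_j$, so (A.1) gives
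$$x_j^\top P_H\xi^*=-\rho_j+o(1),\qquad x_j^\top P_Hu^j=\rho_j+o(1). \tag{E.5}$$

**Step 6: the component in $H^\perp$.** Let $a=\xi^*-P_H\xi^*\approx\Pi z$, and decompose
$$u^j=P_Hu^j+\hat b\,a+\zeta,\qquad\zeta\perp H+\mathbb Ra.$$
By (E.3) and (E.4), $\hat b=b+o(1)$ and $\zeta\approx0$.

Condition on $X_{\mathbf J}$, $\varepsilon$, $\pi$ and all the $\rho_l$, and then on the columns in $T\cup\{j\}$. This fixes $H$, $\xi^*$ and $x_j$. The components in $z^\perp$ of the remaining columns are still independent standard Gaussian vectors. The conditional law of $F^j$ is therefore invariant under orthogonal maps that fix $H+\mathbb Ra$ pointwise. These maps fix $\xi^*$, so $\zeta$ is conditionally rotation-invariant in $(H+\mathbb Ra)^\perp$. By (A.2), $x_j^\top\zeta=o(1)$.

By (E.2) and (E.5), $x_j^\top a={\rm soft}(\rho_j)+x_j^\top\Pi z+o(1)$, which is $O(1)$. Altogether,
$$x_j^\top u^j=\rho_j+b\,{\rm soft}(\rho_j)+b\,x_j^\top\Pi z+o(1).$$
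Lemma D.1 applies with $\phi(\rho)=\rho+b\,{\rm soft}(\rho)$, $Y_i=b(\Pi z)_i$ and $V=b^2$. Since $\phi(\nu^{-1/2})-1=(1+b)(\nu^{-1/2}-1)$, this proves Proposition 3.3. ∎

## F Proof for the perturbed penalty

We have $\bar\omega^2\to1/\beta$. In each replication, Hoeffding's inequality gives $\|t\|^2=(\kappa+o(1))k$, where $\kappa=1+(1/\beta-1)/m$. The condition on $m$ is equivalent to $\kappa<\nu/\beta$, so we may fix $\beta'\in(\beta,\nu/\kappa)$. Lemma B.2 then applies, and all replications are sign-correct w.o.p.

Since $\xi\approx0$, the point $v=P_{\mathcal A}\xi$ satisfies $\|v\|^2=(\kappa+o(1))/(\nu L)$. As all $\omega_l\geqslant1$, Lemma A.2 provides a point of $F$ within $p^{-c}$ of $v$. Hence $\|u^j-v\|\leqslant p^{-c}$, and $\|u^j\|^2\leqslant1/(\beta'L)$ w.o.p.

Let $j\notin\mathbf J$, and consider the replication given by its label, in which $\omega_j=\bar\omega$. The vector $u^j$ is independent of $x_j$. By Lemma B.1, the probability that this replication selects $j$ is, for large $p$, at most
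$$2\exp(-\bar\omega^2\beta'L/2)+p^{-2}=p^{-\beta'/\beta+o(1)}+p^{-2}.$$
Since $\beta'>\beta$, a union bound over $j$ proves Proposition 4.1. ∎
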